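\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Short Complexity Proof for Inertial Block-Randomized Stochastic Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Liu, Wang, Cui and Xia on generalized tensor CP decomposition asserts that their algorithm iTableSMD finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ expected iterations. We give a short proof for the same stepsizes, kernels, regularizers and gradient estimators. It consists of one pathwise inequality, one summation by parts and one application of Minkowski's inequality, and it constructs no Lyapunov function. It also controls the blocks that are not being updated, which the original argument omits. The expected iteration bound needs no condition on the initial subdifferential. The mean-square form of the theorem holds whenever its left-hand side is finite, and we determine exactly when that is. A separate example shows that the finite-length theorem stated without proof in the same paper fails for general variance-reduced estimators.
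\end{abstract}

\noindent\textbf{Keywords:} Generalized tensor CP decomposition, Stochastic mirror descent, Randomized block updates, Variance reduction, Iteration complexity.

\section{Introduction}

Many factorization models lead to a multi-block composite problem
\begin{equation}\label{problem}
\min_{A=(A_1,\dots,A_N)}\ \Phi(A):=f(A)+\sum_{n=1}^N h_n(A_n),
\end{equation}
with a smooth nonconvex loss $f$ and extended-valued weakly convex regularizers $h_n$. A leading example is the generalized CP (GCP) decomposition of Hong, Kolda and Duersch \cite{HKD}.

For large tensors it is natural to update one random block at a time from a sample of the data. Fu et al.\ \cite{Fu} did so for the squared loss, and Pu et al.\ \cite{Pu} treated other losses by mirror descent. Liu, Wang, Cui and Xia \cite{LWCX} added two inertial terms and variance reduction in the sense of Driggs et al.\ \cite{SPRING}. They called the method iTableSMD. Their main result \cite[Theorem 2]{LWCX}\footnote{All numbering and all comments refer to the arXiv version of February 2024. We have not compared the later journal version.} is
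\begin{equation}\label{target}
\E\,\dist(0,\partial\Phi(A^{\hat k}))^2=\mathcal O(1/K),\qquad \hat k\text{ drawn from }\{2,\dots,K+1\},
\end{equation}
with the resulting $\mathcal O(\varepsilon^{-2})$ iteration count. The proof passes through four lemmas and a four-term Lyapunov sequence. A sequel \cite{LWC} also uses a Lyapunov sequence, for multi-step inertia. We know of no other proof of \eqref{target} for this algorithm.

The original proof has two gaps. First, it assumes along the way that the difference of the two inertial parameters is nondecreasing in absolute value, which the statement does not require. Second, \cite[Lemma 3]{LWCX} identifies the norm of a full subgradient with the norm of its updated block. Under a cyclic order the other blocks are controlled by the last sweep \cite{PALM,Cai}, but random sampling has no sweeps of bounded length. Recent analyses of random sampling \cite{PT,Yang} use a virtual full proximal step. This produces a subgradient at an auxiliary point, whereas \eqref{target} needs one at the iterate.

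Our proof draws on several earlier ideas. The convex function $\psi-\eta f$ is basic to relative smoothness \cite{BBT}, and Zhou, Liang and Shen \cite{ZLS} used it to simplify the analysis of the Bregman proximal gradient method. The two estimator inequalities are merged as in \cite{SPRING,LWCX}. Zhang \cite{Zhang} observed, for a different method, that the remaining estimator conditions can be dropped. Finally, we keep a table whose entries are overwritten at random, as SAGA does \cite{SAGA}. Ours holds subgradients of the $h_n$ and exists only in the analysis. Table~\ref{comparison} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{The steps leading to \eqref{target}.}\label{comparison}
\begin{tabular}{|l|p{5.4cm}|p{4.8cm}|}
\hline
Step & Proof in \cite{LWCX} & This paper\\\hline
One iteration & repeated three-point identities, two auxiliary parameters & three first-order expansions with a single error vector\\\hline
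Summability & Lyapunov sequence, monotonicity of $|\alpha_k-\beta_k|$ & summation by parts, no such condition\\\hline
Stationarity & two subgradient lemmas and a balancing argument, one block & Minkowski's inequality, all blocks\\\hline
\end{tabular}
\end{table}

The contributions are the following.
\begin{itemize}
\item[(1)] We give a short, self-contained proof of the $\mathcal O(\varepsilon^{-2})$ bound over the whole parameter range of \cite{LWCX}, with explicit constants (Theorem~\ref{main}).
\item[(2)] We recover the inequality printed in \cite[Theorem 2]{LWCX} in every case in which its left-hand side is finite (Corollary~\ref{printed} and Proposition~\ref{necessary}). For $N\ge2$ that side can be infinite, so the exception cannot be avoided.
\item[(3)] We show that the further claim \cite[Theorem 3]{LWCX}, on finite length, is false in its stated generality (Proposition~\ref{length}).
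\end{itemize}

Sections~\ref{prelim} and~\ref{algo} fix the setting. Section~\ref{analysis} contains the entire proof. Section~\ref{examples} gives the counterexamples, and Section~\ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

The blocks are matrices $A_n\in\mathbb R^{I_n\times R}$. All norms are Frobenius norms, and $\nabla_n$ is the gradient in block $n$. In GCP decomposition, $f$ averages a scalar loss between the entries of a data tensor and the model entries $\sum_{r}\prod_n A_n(i_n,r)$. The convergence theorems, here and in \cite{LWCX}, do not use this structure.

\begin{definition}[Bregman divergence]
For a differentiable function $\varphi$, set
\[
D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle .
\]
\end{definition}

If $h_n+\frac\alpha2\|\cdot\|^2$ is proper, closed and convex, then $\partial h_n(x)=\partial(h_n+\frac\alpha2\|\cdot\|^2)(x)-\alpha x$. Hence
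\begin{equation}\label{weak}
h_n(z)\ge h_n(x)+\langle s,z-x\rangle-\tfrac\alpha2\|z-x\|^2\qquad\text{for } s\in\partial h_n(x).
\end{equation}
The set $\partial\Phi(A)=\nabla f(A)+\prod_n\partial h_n(A_n)$ is closed and convex, and may be empty.

\begin{definition}[$\varepsilon$-stationary point]
A point $A$ is $\varepsilon$-stationary if $\dist(0,\partial\Phi(A))\le\varepsilon$, where $\dist(0,\emptyset)=\infty$.
\end{definition}

\section{Inertial block-randomized SMD}\label{algo}

The following conditions are contained in \cite[Assumption 1]{LWCX}.

\begin{assumption}\label{basic}\
\begin{itemize}
\item[(i)] Each $h_n$ is proper and lower semicontinuous, and $h_n+\frac\alpha2\|\cdot\|^2$ is convex, where $\alpha\ge0$.
\item[(ii)] On each block space, the kernel $\psi$ is $1$-strongly convex with an $M_2$-Lipschitz gradient. In particular, $M_2\ge1$.
\item[(iii)] The function $f$ is $C^1$. As a function of any one block it satisfies $-\underline L D_\psi\le D_f\le\bar L D_\psi$, where $\underline L\ge0$ and $\bar L>0$.
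\item[(iv)] $\mathcal V:=\inf\Phi>-\infty$.
\end{itemize}
\end{assumption}

\noindent\textbf{Algorithm 1} (iTableSMD \cite{LWCX}). The input consists of points $A^{-1},A^0$, stepsizes $\{\eta_k\}_{k\ge0}$, and constants $0<\epsilon<\delta<1$. (The constant $\epsilon$ is unrelated to the accuracy $\varepsilon$.) Iteration $k\ge0$ has four steps.
\begin{enumerate}
\item Draw $n=\xi^k$ uniformly from $\{1,\dots,N\}$, independently of the past.
\item With $\alpha_k,\beta_k\in[0,1]$, form $\tilde A_n^k=A_n^k+\alpha_k(A_n^k-A_n^{k-1})$ and $\underline A_n^k=A_n^k+\beta_k(A_n^k-A_n^{k-1})$, subject to
\begin{equation}\label{extra}
(1+\underline L\eta_{k-1})D_\psi(A_n^k,\underline A_n^k)\le(\delta-\epsilon)D_\psi(A_n^{k-1},A_n^k),
\end{equation}
where $\eta_{-1}:=\eta_0$. Let $\underline A^k$ be $A^k$ with block $n$ replaced by $\underline A_n^k$.
\item Compute a stochastic gradient $g^k=\nabla_nf(\underline A^k)+e_k$.
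\item Leave the other blocks unchanged and set
\[
A_n^{k+1}=\arg\min_{x}\ h_n(x)+\langle g^k,x\rangle+\eta_k^{-1}D_\psi(x,\tilde A_n^k).
\]
\end{enumerate}
The optimality condition in step 4 is
\begin{equation}\label{opt}
s^k:=-g^k+\eta_k^{-1}\bigl(\nabla\psi(\tilde A_n^k)-\nabla\psi(A_n^{k+1})\bigr)\in\partial h_n(A_n^{k+1}).
\end{equation}
We write $\E_k$ for expectation given the history before iteration $k$. We also write $\Phi^k=\Phi(A^k)$ and
\[
r_k=\dist(0,\partial\Phi(A^k)),\qquad d_k=\|A^k-A^{k-1}\|,\qquad D_k=\sum_{n=1}^N D_\psi(A_n^{k-1},A_n^k)\ge\tfrac12d_k^2 .
\]

\begin{definition}[Variance-reduced estimator]\label{vr}
The estimator is variance-reduced, with constants $V_1,V_\Gamma\ge0$ and $\tau\in(0,1]$, if there are random variables $\Gamma_k\ge0$ such that for $k\ge1$
\[
\E_k\|e_k\|^2\le\Gamma_k+V_1(d_k^2+d_{k-1}^2),\qquad
\E_k\Gamma_{k+1}\le(1-\tau)\Gamma_k+V_\Gamma(d_k^2+d_{k-1}^2).
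\]
\end{definition}

Definition 4 of \cite{LWCX} also imposes a first-moment bound and a convergence condition, which we do not need. As there, let $\bar\gamma=\sqrt{2(V_1+V_\Gamma/\tau)}>0$, and use the stepsize rule
\begin{equation}\label{step}
0<\eta\le\eta_k\le\min\Bigl\{\eta_{k-1},\ \frac1{\bar L},\ \frac{1-\delta-2M_2|\alpha_k-\beta_k|}{\alpha+2\bar\gamma}\Bigr\},\qquad k\ge1 .
\end{equation}

\section{Convergence analysis}\label{analysis}

Throughout this section, Assumption~\ref{basic} and \eqref{step} hold and the estimator is variance-reduced. The initial data enter through
\[
W=\E\Bigl[\Phi^1-\mathcal V+\frac{\Gamma_1}{2\bar\gamma\tau}+\bar\gamma D_1+\frac{\bar\gamma}2D_0\Bigr],\qquad
\Delta=\frac2\epsilon\Bigl(\frac{\eta_0W}{\delta}+\E D_1\Bigr).
\]
We take $W<\infty$, since otherwise the bounds here and in \cite{LWCX} say nothing.

\subsection{Subsequential convergence analysis}

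Define
\[
c_k=\tfrac12\bigl(1+\delta-\eta_k(\alpha+2\bar\gamma)\bigr),\qquad \lambda_k=\eta_k/c_k .
\]
The last bound in \eqref{step} says exactly that $M_2|\alpha_k-\beta_k|\le c_k-\delta$. Thus $\delta\le c_k<1$. Since $\eta_k$ is nonincreasing, $c_k$ is nondecreasing. Therefore $\lambda_k$ is nonincreasing, however the inertial parameters vary.

\begin{lemma}\label{onestep}
For every $k\ge1$, almost surely,
\[
D_{k+1}-(1-\epsilon)D_k\le\lambda_kt_k,\qquad\text{where}\quad t_k:=\Phi^k-\Phi^{k+1}+\frac{\|e_k\|^2}{2\bar\gamma}-\bar\gamma D_{k+1}.
\]
\end{lemma}

\begin{proof}
Let $n=\xi^k$, $x=A_n^k$, $x^+=A_n^{k+1}$ and $y=\underline A_n^k$. Freeze the other blocks and put $\varphi=\psi-\eta_kf$. Then $0\le D_\varphi\le(1+\underline L\eta_{k-1})D_\psi$ by Assumption~\ref{basic}(iii) and \eqref{step}. Up to a constant, $\eta_k\Phi=\eta_kh_n+\psi-\varphi$. We expand these three terms, using \eqref{weak} for the first and \eqref{extra} for the last:
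\begin{align*}
\eta_kh_n(x^+)-\eta_kh_n(x)&\le\langle\eta_ks^k,x^+-x\rangle+\eta_k\alpha D_{k+1},\\
\psi(x^+)-\psi(x)&=\langle\nabla\psi(x^+),x^+-x\rangle-D_{k+1},\\
\varphi(x)-\varphi(x^+)&=-\langle\nabla\varphi(y),x^+-x\rangle+D_\varphi(x,y)-D_\varphi(x^+,y)\\
&\le-\langle\nabla\varphi(y),x^+-x\rangle+(\delta-\epsilon)D_k .
\end{align*}
By \eqref{opt}, the three inner products add up to $\langle b,x^+-x\rangle$ with
\[
b=\nabla\psi(\tilde A_n^k)-\nabla\psi(y)-\eta_ke_k,\qquad \|b\|\le(c_k-\delta)d_k+\eta_k\|e_k\|.
\]
Young's inequality and $d_j^2\le2D_j$ give
\[
\langle b,x^+-x\rangle\le(c_k-\delta)(D_k+D_{k+1})+\eta_k\Bigl(\frac{\|e_k\|^2}{2\bar\gamma}+\bar\gamma D_{k+1}\Bigr).
\]
Since $1-\eta_k\alpha=2c_k-\delta+2\eta_k\bar\gamma$, the sum of the three expansions yields
\[
c_kD_{k+1}-(c_k-\epsilon)D_k\le\eta_kt_k .
\]
Divide by $c_k$ and use $\epsilon/c_k\ge\epsilon$.
\end{proof}

\begin{theorem}\label{summable}
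We have
\[
\sum_{k\ge1}\E d_k^2\le2\sum_{k\ge1}\E D_k\le\Delta,\qquad \sum_{k\ge1}\E\|e_k\|^2\le\frac\Delta{\eta^2}.
\]
In particular, $\E D_k\to0$ and $\min_{1\le k\le K}\E D_k\le\Delta/(2K)$.
\end{theorem}

\begin{proof}
By induction from $W<\infty$, Definition~\ref{vr} and Lemma~\ref{onestep} show that $\Gamma_k$, $\|e_k\|^2$, $D_k$ and $\Phi^k$ are integrable. Adding the first inequality of Definition~\ref{vr} to $1/\tau$ times the second gives
\[
\E\|e_k\|^2\le\tau^{-1}\E[\Gamma_k-\Gamma_{k+1}]+\bar\gamma^2\,\E[D_k+D_{k-1}].
\]
Hence, for every $K$,
\begin{equation}\label{noise}
\sum_{k=1}^K\E\Bigl[\frac{\|e_k\|^2}{2\bar\gamma}-\bar\gamma D_{k+1}\Bigr]\le\E\Bigl[\frac{\Gamma_1}{2\bar\gamma\tau}+\bar\gamma D_1+\frac{\bar\gamma}2D_0\Bigr].
\end{equation}
As $\Phi^{K+1}\ge\mathcal V$, every partial sum $U_K=\sum_{k=1}^K\E t_k$ is at most $W$. Now sum Lemma~\ref{onestep} and use summation by parts:
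\[
\epsilon\sum_{k=1}^K\E D_k-\E D_1\le\sum_{k=1}^K\lambda_k\E t_k=\sum_{k=1}^{K-1}(\lambda_k-\lambda_{k+1})U_k+\lambda_KU_K\le\lambda_1W\le\frac{\eta_0W}\delta .
\]
This is the first claim. By \eqref{noise}, $\sum_k\E\|e_k\|^2\le2\bar\gamma W+\bar\gamma^2\Delta$. The second claim follows because $\bar\gamma\le1/(2\eta)$ and $W\le\Delta/(2\eta)$.
\end{proof}

\subsection{Complexity analysis}

\begin{assumption}\label{lip}
The gradient $\nabla f$ is $M$-Lipschitz on a set containing all $A^k$ and $\underline A^k$.
\end{assumption}

\begin{remark}
In \cite{LWCX} the iterates are bounded, and each $\nabla_nf$ is $M_1$-Lipschitz on bounded subsets of the product space. This gives Assumption~\ref{lip} with $M=\sqrt N M_1$. The formula displayed in their Assumption 2 varies only block $n$. We follow the wording of that assumption and let all blocks vary. Alternatively, their smooth adaptability condition, taken for all pairs of points, gives $|D_f(A,B)|\le\frac M2\|A-B\|^2$ with $M=M_2\max\{\bar L,\underline L\}$. That alone implies Assumption~\ref{lip}.
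\end{remark}

A subgradient of $h_n$ remains valid for as long as block $n$ does not move, so we store it. Start from a table $u^1=(u^1_1,\dots,u^1_N)$ of arbitrary matrices, determined before iteration $1$. Obtain $u^{k+1}$ from $u^k$ by overwriting block $\xi^k$ with $s^k$, and set
\[
v^k=\nabla f(A^k)+u^k .
\]
By \eqref{opt}, $v^k\in\partial\Phi(A^k)$ once every block has been overwritten. If $v^1\in\partial\Phi(A^1)$, this holds for all $k\ge1$. Put
\[
q=\sqrt{1-1/N},\qquad w=2M+3M_2/\eta .
\]

\begin{lemma}\label{table}
Under Assumption~\ref{lip}, if $a:=(\E\|v^1\|^2)^{1/2}$ is finite, then
\[
\Bigl(\sum_{k\ge2}\E\|v^k\|^2\Bigr)^{1/2}\le2N\bigl(qa+w\sqrt\Delta\bigr).
\]
\end{lemma}

\begin{proof}
Let $Q_k$ set block $n=\xi^k$ to zero. The vector $\nabla f(A^k)+u^{k+1}$ is within $Md_{k+1}$ of $v^{k+1}$. It agrees with $v^k$ outside block $n$, and its block $n$ is
\[
\nabla_nf(A^k)-\nabla_nf(\underline A^k)-e_k+\eta_k^{-1}\bigl(\nabla\psi(\tilde A_n^k)-\nabla\psi(A_n^{k+1})\bigr).
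\]
Consequently,
\begin{equation}\label{recursion}
\|v^{k+1}\|\le\|Q_kv^k\|+\|e_k\|+(M+M_2/\eta)(d_k+d_{k+1}).
\end{equation}
Since $\xi^k$ is uniform and independent of $v^k$, we have $\E\|Q_kv^k\|^2=q^2\,\E\|v^k\|^2$. Let $S=(\sum_{k=1}^K\E\|v^{k+1}\|^2)^{1/2}$, which is finite by \eqref{recursion}. Apply Minkowski's inequality for the norm $(\sum_{k=1}^K\E X_k^2)^{1/2}$ to \eqref{recursion}. With Theorem~\ref{summable} and $M_2\ge1$, this gives
\[
S\le q(a+S)+w\sqrt\Delta .
\]
Finally, use $1-q\ge1/(2N)$ and let $K\to\infty$.
\end{proof}

\begin{theorem}\label{main}
Suppose that Assumptions~\ref{basic} and~\ref{lip} and the rule \eqref{step} hold, and that the estimator is variance-reduced.
\begin{itemize}
\item[(i)] The index $T_\varepsilon$ of the first $\varepsilon$-stationary iterate satisfies
\[
\E T_\varepsilon\le1+N(1+\ln N)+4N^2w^2\Delta\,\varepsilon^{-2}.
\]
\item[(ii)] Let $C=8N^2w^2\Delta+8N(N-1)\E r_1^2$, where the last term is omitted if $N=1$. Then $\sum_{k\ge2}\E r_k^2\le C$. Hence, for $\hat k$ uniform on $\{2,\dots,K+1\}$ and independent of the run,
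\[
\E\,\dist(0,\partial\Phi(A^{\hat k}))^2\le C/K .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Choose $u^1$ so that $v^1=0$. Let $T$ be the first $k$ for which $\xi^1,\dots,\xi^{k-1}$ include every block. The coupon collector formula gives $\E T=1+N\sum_{j=1}^N1/j$. For $T\le k<T_\varepsilon$ we have $\|v^k\|\ge r_k>\varepsilon$. Therefore $T_\varepsilon\le T+\varepsilon^{-2}\sum_{k\ge2}\|v^k\|^2$, and Lemma~\ref{table} applies.

(ii) If $N=1$, again take $v^1=0$. If $N\ge2$, we may assume $\E r_1^2<\infty$, and we take for $v^1$ the least-norm element of $\partial\Phi(A^1)$. In both cases $r_k\le\|v^k\|$ for all $k\ge2$. Square the bound of Lemma~\ref{table}.
\end{proof}

This completes the proof of the complexity theorem. The condition $\E r_1^2<\infty$ holds if $\partial\Phi(A^0)\ne\emptyset$ and iteration $0$ has finitely many outcomes. This covers fiber sampling under nonnegativity constraints, from any feasible start.

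It remains to translate (ii) into the notation of \cite{LWCX}. Their bound involves a constant $\bar w>0$ and the initial Lyapunov value
\begin{align*}
\Psi_1={}&\eta_0(\Phi^1-\mathcal V)+\bigl(1-\eta_0\alpha-\eta_0\bar\gamma-M_2|\alpha_0-\beta_0|-\tfrac\epsilon3\bigr)D_1\\
&+\bigl(\tfrac{\eta_0\bar\gamma}2+\tfrac\epsilon3\bigr)D_0+\tfrac{\eta_0}{2\tau\bar\gamma}\Gamma_1 .
\end{align*}
Their proof relies on $\Psi_1\ge0$, for which the stepsize rule is applied at $k=0$ as well.

\begin{corollary}\label{printed}
In Theorem~\ref{main}, let \eqref{step} also hold at $k=0$, and suppose that $N=1$ or $\E r_1^2<\infty$. Then for any $\bar w>0$ there is $\sigma\in(0,\epsilon/6)$ such that, for all $K$,
\[
\E\,\dist(0,\partial\Phi(A^{\hat k}))^2\le\frac{\bar w}{(\epsilon/6-\sigma)K}\Bigl(\E\Psi_1+\frac{\epsilon/2-3\sigma}{\tau\bar w}\E\Gamma_1\Bigr).
\]
\end{corollary}

\begin{proof}
The coefficient of $D_1$ in $\Psi_1$ is at least $\eta_0\bar\gamma+2\delta/3$. Hence $\E\Psi_1\ge\eta_0W+\frac{2\delta}3\E D_1\ge\delta\epsilon\Delta/3$. If $\E\Psi_1=0$, then $\Delta=0$ and $A^1$ minimizes $\Phi$ almost surely, so $C=0$. Otherwise choose $\sigma$ so close to $\epsilon/6$ that $\bar w\,\E\Psi_1\ge(\epsilon/6-\sigma)C$.
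\end{proof}

Here $\sigma$ may depend on the initial data, unlike the value chosen inside the proof in \cite{LWCX}. The next section shows that this dependence is necessary.

\section{Counterexamples}\label{examples}

Nothing in this section is used above. The examples are instances of \eqref{problem} that satisfy the assumptions of \cite{LWCX}. We do not claim that they arise from tensor data.

\subsection{The initial residual}

\begin{proposition}\label{necessary}
In the setting of Theorem~\ref{main}, if $N\ge2$ and $\E r_1^2=\infty$, then $\E r_k^2=\infty$ for every $k\ge1$.
\end{proposition}

\begin{proof}
For some $n$, the block residual $z=\dist(0,\nabla_nf(A^1)+\partial h_n(A_n^1))$ has $\E z^2=\infty$. The event $\{\xi^1,\dots,\xi^{k-1}\ne n\}$ has positive probability and is independent of $z$. On this event $A_n^k=A_n^1$, so $z\le r_k+M(d_2+\dots+d_k)$. The $d_j$ are square integrable by Theorem~\ref{summable}, so $r_k$ is not.
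\end{proof}

This case occurs. Take two scalar blocks, $f=0$, $\psi(x)=x^2/2$, exact gradients, $\Gamma_k=0$ and no inertia. Let $h_1(x)=h_2(x)=1-\sqrt x$ on $[0,1]$ and $+\infty$ elsewhere, and start at $A^{-1}=A^0=(t,t)$. Then $\Psi_1$ is bounded uniformly in $t\in[0,1)$. For $t=0$ we have $r_1=\infty$, so \eqref{target} fails. For $t>0$, one block is untouched by the first two iterations with probability $1/2$, so $\E r_2^2\ge1/(8t)$. Thus no single $\sigma$ in Corollary~\ref{printed} serves all starting points.

\subsection{Finite length}

Theorem 3 of \cite{LWCX} concerns bounded iterates and a semialgebraic $\Phi$ with a Kurdyka--{\L}ojasiewicz (K{\L}) exponent. It asserts that either some iterate is stationary or $\sum_k\E d_k<\infty$. The omitted proof refers to a K{\L} inequality in expectation from \cite{SPRING}, which Zhang \cite{Zhang} has refuted. Zhang's example has finite length. The following one shows that the conclusion itself can fail.

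\begin{proposition}\label{length}
There is an instance satisfying the hypotheses of \cite[Theorem 3]{LWCX} in which, with probability at least $1/2$, no iterate is stationary and $\sum_kd_k=\infty$.
\end{proposition}

\begin{proof}
\emph{The objective.} Let $\chi(t)=1-2\max\{0,1-t^2\}^3$ and $F(s,y)=s^2\chi(y/s)$, with $F(0,y)=0$. Then $F=s^2$ where $|y|\ge|s|$. The function $F$ is homogeneous of degree two and $C^2$ off the origin, so $\nabla F$ is Lipschitz. Also $\partial_sF$ is bounded for $|s|\le1$. Hence there is a constant $L$ such that $f(x,y)=F(p(x),y)$ has an $L$-Lipschitz gradient for every $C^2$ function $p$ with $|p|,|p'|,|p''|\le1$.

Take $N=1$, $A=(x,y)$ and $\psi=\frac12\|\cdot\|^2$, and let $h_1$ be the indicator of $[-3,3]^2$. Set
\[
\alpha=\alpha_k=\beta_k=0,\quad \delta=\tfrac12,\quad\epsilon=\tfrac14,\quad V_1=\tau=1,\quad V_\Gamma=0,\quad\eta_k=\eta=\min\{1/L,1/6\}.
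\]
Then \eqref{step} holds with $\bar L=\underline L=L$. Fix an integer $m\ge32/\eta^3$. Let $p=\kappa p_0$, where $p_0$ is a compactly supported piecewise polynomial $C^2$ function equal to $x^m$ on $[0,2]$. The objective is semialgebraic and continuous on its compact domain, so it has a K{\L} exponent $\theta<1$ by \cite{BDL} and compactness.

For $0<x\le2$ put $\ell(x)=2\eta p(x)p'(x)=2\eta m\,p(x)^2/x$ and $\rho(x)=\ell(x)/x$. Choose $\kappa>0$ so small that $|p|,|p''|\le1$, $|p'|\le\eta/3$, and the following hold for $0<x\le1$: $\rho(x)\le1/2$, and replacing $x$ by $x\pm\ell(x)$ changes $p$ and $\ell$ by a factor of at most two. This is possible because $\rho(x)=2\eta m\kappa^2x^{2m-2}$.

\emph{The estimator.} On the lower curve $y=0$ we have $\eta\nabla f=(-\ell(x),0)$. On the upper curve $y=p(x)$ we have $\eta\nabla f=(\ell(x),0)$. Start at $A^{-1}=A^0=(1/100,0)$. While $x_k<1$, set $x_{k+1}=x_k+\ell(x_k)$ on the lower curve and $x_{k+1}=x_k-\ell(x_k)$ on the upper curve. At the times allowed below, place $A^{k+1}$ on the other curve with probability $2\rho(x_k)$. In all other cases keep it on the same curve. If $x_k\ge1$ ever occurs, declare failure and use exact gradients from then on.

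Before failure, this is Algorithm 1 with $e_k=(0,(y_k-y_{k+1})/\eta)$. A switch moves $y$ by at most $2p(x_k)$, and any other step moves it by at most $\eta\ell(x_k)/3$. So for $k\ge1$,
\[
\E_k\|e_k\|^2\le\frac{\ell(x_k)^2}9+\frac{8\rho(x_k)p(x_k)^2}{\eta^2}=\Bigl(\frac19+\frac4{\eta^3m}\Bigr)\ell(x_k)^2\le\ell(x_{k-1})^2\le d_k^2 .
\]
Thus Definition~\ref{vr} holds with $\Gamma_k=0$. By Jensen's inequality, the remaining conditions of \cite[Definition 4]{LWCX} hold with $\Upsilon_k=0$ and $V_2=1$.

\emph{The trajectory.} Proceed in rounds $j=100,101,\dots$. Round $j$ starts on the lower curve with $x\le1/j$, and switching is allowed once $x_k\ge2/j$. After that switch, switching back is allowed once $x_k\le1/(j+1)$. The second switch starts round $j+1$.

Consider allowed times $k=i,\dots,i'-1$. Along the lower curve, the probability of no switch at these times is
\[
\prod_k(1-2\rho(x_k))\le\prod_k(1+\rho(x_k))^{-2}=(x_i/x_{i'})^2 .
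\]
The first allowed time has $x_i\le3/j$, and failure requires reaching $x\ge1/2$ on the lower curve. So round $j$ fails with probability at most $36/j^2$. The lower phase cannot last forever, since its increments are positive and increasing. Along the upper curve, $x_k$ decreases to zero unless a switch occurs. The probability of no switch is at most $\prod_k(1-\rho(x_k))=x_{i'}/x_i$, which tends to zero. So the upper phase ends almost surely.

All rounds are therefore completed with probability at least $1-\sum_{j\ge100}36/j^2>1/2$. On this event every iterate lies in the interior of the box and has $\nabla f\ne0$. Round $j$ has length at least $1/j$, so the total length is infinite.
\end{proof}

This estimator is artificial. The example does not decide whether finite length holds for SAGA or SARAH.

\section{Conclusion}\label{conclusion}

The $\mathcal O(\varepsilon^{-2})$ complexity of iTableSMD rests on two facts. The stepsize rule supplies nonincreasing weights, under which the one-step inequality can be summed by parts. A random block update erases, on average, a fraction $1/N$ of the stored squared residual. Together they bound the full subdifferential residual at the iterates, under the original stepsize rule. Finite length of the trajectory needs more than the abstract variance-reduction conditions.

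\end{document}
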